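# On the Smallest Spectral Norm of Long Quaternion Convolutions with Unit Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the spectral norm of a one-dimensional quaternion convolution can be when the magnitudes of its coefficients are fixed. For a kernel of $n$ unit quaternions, the squared norm, maximized over input lengths, is at least $n+2$. We show that this is attained up to $o(1)$ for odd $n\to\infty$, by kernels whose squared singular values all lie within $2+o(1)$ of $n$. For even $n$, a topological obstruction rules out this two-sided accuracy, and we attain $4+o(1)$. The least sidelobe energy tends to $1$ along odd lengths and to $5/2$ along even lengths. Barker sequences over the unit quaternions exist in every sufficiently large length. As an application, we determine the best maximum-norm Lipschitz bound that follows from a spectral bound valid for all input lengths: the factor lost is $\sqrt{n-1-o(1)}$.

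## 1 Introduction

Quaternion convolution filters four real channels as one signal, and it is a basic layer of quaternionic neural networks. Sfikas and Retsinas [1] computed its singular values from $2\times2$ blocks built out of the Quaternion Fourier Transform (QFT); see also [3]. Following [2], they clip these values to control the Lipschitz constant. We ask how far such control can go. How small can the spectral norm be for coefficients of given size, and how close to an isometry can the layer be?

Let $h\in\mathbb H^n$ with $n\ge3$. As in [1], we pad $h$ with zeros to the input length $N\ge n$ and form its circulant matrix $C_N$. With $\sigma$ ranging over the singular values of all these matrices, put

$$\|h\|_{\rm op}=\sup\sigma,\qquad \Delta(h)=\sup|\sigma^2-n|.$$

The aperiodic autocorrelations and the *sidelobe energy* are

$$r_l=\sum_k\overline{h_k}\,h_{k+l},\qquad \mathcal E(h)=\sum_{l=1}^{n-1}|r_l|^2 .$$

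We call $h$ *unimodular* if every $|h_k|=1$, which forces $|r_{n-1}|=1$. If in addition $|r_l|\le1$ for all $l\neq0$, it is a *Barker sequence*.

Over $\mathbb R$ and $\mathbb C$ these quantities have a long history. Kahane [4] found complex unimodular kernels with $\Delta=o(n)$. Bombieri and Bourgain [5] obtained $\Delta=O(n^{8/9+\varepsilon})$; see [6] for a recent account. The preprint [7] obtains $\Delta=o(n)$ with real signs. The classical polyphase sequences have sidelobe energy of order $n^{3/2}$, and complex Barker sequences have been found in only finitely many lengths [8]. According to the preprint [9], real ones stop at length $13$. Huffman's sequences [10] have $r_1=\dots=r_{n-2}=0$, but their magnitudes are unconstrained.

Over $\mathbb H$, the work we know concerns periodic and negaperiodic correlation [11], which does not give flatness after zero-padding. We know of no earlier asymptotic bounds over $\mathbb H$ better than those inherited from $\mathbb C$.

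Our contributions are as follows. All asymptotics are for $n\to\infty$, and minima are over unimodular quaternion kernels.

1. For odd $n$, we have $\min\Delta=2+o(1)$ and $\min\|h\|_{\rm op}^2=n+2+o(1)$. For even $n$, $\min\Delta$ lies between $\sqrt7-o(1)$ and $4+o(1)$ (cf. Proposition 3.5).
2. We have $\min\mathcal E=1+o(1)$ for odd $n$ and $\min\mathcal E=5/2+o(1)$ for even $n$ (cf. Propositions 3.2 and 3.5).
3. Quaternion Barker sequences exist in every sufficiently large length (cf. Proposition 3.5).
4. For arbitrary kernels, the best constant in $\sum|h_k|\le S_n\|h\|_{\rm op}$ satisfies $S_n^2=n-1-o(1)$ (cf. Proposition 4.2).

Section 2 describes the obstacles and the plan. Section 3 contains the lower bounds and the construction, Section 4 applies them to Lipschitz bounds, and Section 5 concludes. The Appendix holds our conventions and a standard stationary phase estimate.

## 2 Difficulties and Benefits of quaternionic coefficients

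Put $m=(n-1)/2$, and from now on index kernels by $t\in\Lambda=\{-m,-m+1,\dots,m\}$. Write $h_t=x_t+y_t\mathbf j$ with $x_t,y_t\in\mathbb C$. Let $X(\theta)=\sum x_te^{-it\theta}$, and define $Y$ likewise. With $\chi$ the complex adjoint representation [14], the *symbol* of $h$ is

$$H(\theta)=\sum_t\chi(h_t)e^{-it\theta}=\begin{pmatrix}X(\theta)&Y(\theta)\\-\overline{Y(-\theta)}&\overline{X(-\theta)}\end{pmatrix}.$$

Applying $\chi$ and the ordinary DFT to $C_N$ shows that its singular values, each counted twice, are those of the matrices $H(2\pi p/N)$, $0\le p<N$. Hence $\|h\|_{\rm op}=\max\|H\|$ and $\Delta=\max\|H^*H-n\,\mathrm{Id}\|$. The Hermitian matrix

$$H^*H=\sum_{|l|<n}\chi(r_l)e^{-il\theta}=\begin{pmatrix}|X(\theta)|^2+|Y(-\theta)|^2&\overline{X(\theta)}Y(\theta)-\overline{X(-\theta)}Y(-\theta)\\ *&|X(-\theta)|^2+|Y(\theta)|^2\end{pmatrix}\tag{1}$$

is a complex counterpart of the blocks in [1]. Its diagonal entries are the squared magnitudes of the left eigenvalues for the axis $i$.

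There are three obstacles to making (1) nearly constant.

a) *One axis is not enough.* Golay's complementary pairs [12] make the diagonal constant, but leave the off-diagonal entry uncontrolled.

b) *Parity.* A palindromic kernel has zero off-diagonal entry, a device familiar from Williamson sequences [11]. For even $n$, however, it has $H(\pi)=0$.

c) *Abrupt ends.* Each end of the kernel contributes a term of order $1$ at most frequencies. Its interference with a main term of order $\sqrt n$ is far above the error we can allow.

The benefit of $\mathbb H$ is that $x$ and $y$ do not interfere, either in $|h_t|^2$ or on the diagonal of (1). We place a smoothly tapered chirp in $y$. It leaves a gap in time near the ends and a gap in frequency near $\pi$, and we fill both using $x$.

Tapering a chirp and then repairing it goes back to [4, 5]. Choosing its phase to match prescribed time and frequency densities is the method of [13]. What we add is an end piece whose transform vanishes to high order in the frequency gap, at almost no cost in norm. For even $n$ we also insert a half-turn of phase inside that gap.

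## 3 Unimodular kernels: lower bounds, a construction and their comparison

### 3.1 Lower bounds

The first inequality below adapts a classical averaging argument for complex polynomials [15, 16].

**Proposition 3.1.** *Every $h\in\mathbb H^n$ satisfies $\|h\|_{\rm op}^2\ge\sum_t|h_t|^2+2|h_{-m}||h_m|$. If $h$ is unimodular, then $\Delta(h)^2\ge2+2\mathcal E(h)\ge4$.*

Proof. Let $v$ be a unit eigenvector of the normal matrix $\chi(r_{n-1})$, and write its eigenvalue as $|r_{n-1}|e^{i(n-1)\theta_0}$. Consider the points $\theta_p=\theta_0+p\pi/(n-1)$, $0\le p<2n-2$. At $\theta_p$, the terms $l=\pm(n-1)$ of (1) together multiply $v$ by $2(-1)^p|r_{n-1}|$.

Averaging $v^*H^*Hv$ over even $p$ removes the terms with $0<|l|<n-1$, which gives the first claim. For unimodular $h$, average $|(H^*H-n\,\mathrm{Id})v|^2$ over all $p$. Since $|\chi(r)v|=|r|$, Parseval's identity gives $4+2\sum_{l=1}^{n-2}|r_l|^2=2+2\mathcal E(h)$. $\square$

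**Proposition 3.2 (Parity obstruction).** *If $n$ is even and $h$ is unimodular, then $\mathcal E(h)\ge\frac52-O(n^{-1/2})$.*

Proof. We may assume that $n$ is large and $\mathcal E(h)\le3$. Write $\langle M\rangle=\frac1{4\pi}\int_{-\pi}^{\pi}\operatorname{tr}M$ and $\|M\|_2^2=\langle M^*M\rangle$. The matrix $G=H^*H-n\,\mathrm{Id}$ satisfies $\|G\|_2^2\le6$ and $\|G(\theta)\|\le2\sqrt{3n}$. So $H$ is invertible, and we may put $\tau=iH^{-1}H'$. As $\|H'\|_2^2=\sum t^2\le n^3/12$,

$$\|\tau\|_2\le(1+O(n^{-1/2}))\,n/\sqrt{12}.$$

We have $\det H=e^{i(n-1)\theta}\mathcal D(e^{-i\theta})$, where $\mathcal D$ is the real polynomial equal to $|\sum h_tz^{t+m}|^2$ for real $z$. It has no zeros on the unit circle and is positive at $\pm1$, so it has an even number of zeros in the disc. Thus $\det H$ has odd winding number. This number equals $-2\langle\tau\rangle$, so $|\langle\tau\rangle|\ge\frac12$.

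On the other hand, $(n\,\mathrm{Id}+G)\tau=iH^*H'$ and $\langle iH^*H'\rangle=\sum t|h_t|^2=0$. Therefore $|\langle G\tau\rangle|\ge n/2$.

Let $G_e$ consist of the terms $l=\pm(n-1)$ of $G$. The extreme Fourier coefficients of $H^*H'$ have norm $m$, so

$$n\langle G_e\tau\rangle=\langle iG_eH^*H'\rangle-\langle G_eG\tau\rangle=O(n).$$

Hence $\|G-G_e\|_2\|\tau\|_2\ge n/2-O(1)$. It follows that $2(\mathcal E(h)-1)=\|G-G_e\|_2^2\ge3-O(n^{-1/2})$. $\square$

### 3.2 The ends of the kernel

A *head* is a complex sequence $(c_k)_{k\ge0}$ with generating function

$$B(z)=\sum_{k\ge0}c_kz^k=\frac{1-\bar qz}{1-qz}\,Q(z),$$

where $|q|=1$, $q\ne\pm1$, the polynomial $Q$ is divisible by $(1+z)^{11}$, and $\gamma=(1-\bar q^2)Q(\bar q)$ has modulus one. Then $c_k=\gamma q^k$ for large $k$. For a polynomial, $\|\cdot\|$ denotes the maximum modulus on the unit circle.

We write $\check f(\xi)=\int f(s)e^{is\xi}ds$. For $f$ in a bounded subset of $C_c^\infty(\mathbb R)$ and $|\xi|\le\pi$, Poisson summation gives

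$$\frac1M\sum_kf(k/M)e^{ik\xi}=\check f(M\xi)+O(M^{-p})\quad\text{for every }p.\tag{2}$$

In particular, the left side is $O(M^{-p})$ when $\xi$ stays away from $0$.

**Lemma 3.3.** *For every $\eta>0$ there exist:*

*(a) a head with $\|Q\|\le1+\eta$ and $|c_k|=1$ for all $k$;*

*(b) a head with $\|Q\|\le\frac12+\eta$, $\big||c_0|-\frac12\big|\le\eta$ and $\sum_{k\ge1}(|c_k|-1)^2\le\eta$.*

Proof. Let $\varkappa=1/(\sqrt3-1)\in(1,2)$ and $f(z)=(z/(z+1))^{11}$. Put

$$\mathcal G=\frac{1-f}{1+(1-\varkappa)f},\qquad\text{so that}\qquad1-\varkappa\mathcal G=\frac{(1-\varkappa)+f}{1+(1-\varkappa)f}.$$

On $\operatorname{Re}z\ge0$ we have $|f|\le1$, so $\mathcal G$ has no poles there and $|1-\varkappa\mathcal G|\le1$. Also $\mathcal G(\infty)=0$ and $\mathcal G=1+O(z^{11})$ at $0$. Thus $\mathcal G$ is the Laplace transform of a real, exponentially decaying function whose moments of orders $0,\dots,10$ are $1,0,\dots,0$.

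Fix real $e_0,\dots,e_{10}\in C_c^\infty(0,\infty)$ with $\int e_p(s)s^l\,ds=\delta_{pl}$ for $0\le l\le10$. Approximate the function above in $L^1((1+s)^{10}ds)$ and restore its moments using the $e_p$. This gives a real $g\in C_c^\infty(0,\infty)$ with the same eleven moments and

$$|1-\varkappa\check g|\le1+\eta/2,\qquad|1-\check g|\le1+\eta/2.\tag{3}$$

The second bound follows from the first by convexity. For complex $|\alpha_l|\le1$, set $g_\alpha=g+\sum\alpha_le_l$. Below, $M$ is large and these functions are evaluated at $k/M$.

(a) Take $q=e^{i\pi/6}$, so that

$$B_0(z)=\frac{1-\bar qz}{1-qz}=1+i\sum_{k\ge1}q^{k-1}z^k.$$

For complex $|\zeta|\le1$, define $c_0=1$ and

$$c_k=iq^{k-1}\frac{1+u_k}{1+\bar u_k},\qquad u_k=\frac iM\,g_\alpha\cdot(-\bar q)^k+\frac{i\zeta}{M^2}\,e_0\cdot\bar q^{2k}\qquad(k\ge1).$$

All $c_k$ have modulus one. Let $B=\sum c_kz^k$. Then $D=B-B_0$ is a polynomial of degree $O(M)$. Expanding the quotient as $1+u-\bar u-|u|^2+\bar u^2+O(|u|^3)$ gives its coefficients:

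$$-qD_k=\frac{g_\alpha\cdot(-1)^k+\bar g_\alpha\cdot(-q^2)^k}{M}+\frac{\zeta e_0\bar q^k+i|g_\alpha|^2q^k+(\bar\zeta e_0+i\bar g_\alpha^2)q^{3k}}{M^2}+O(M^{-3}).\tag{4}$$

Since $B_0(-1)=\bar q$ and $B_0(q)=0$, equations (2) and (4) yield

$$-qM^{-l}(z\partial_z)^lB(-1)=\alpha_l+O(1/M)\quad(0\le l\le10),\qquad-qMB(q)=\zeta+O(1/M).$$

The left sides are continuous on the closed unit polydisc in $\mathbb C^{12}$. By Brouwer's theorem they all vanish at some point, and there $\alpha,\zeta=O(1/M)$. Then $Q=B/B_0=1+D/B_0$ is a polynomial divisible by $(1+z)^{11}$, so $(c_k)$ is a head.

It remains to bound $Q$. The term $\zeta e_0\bar q^k/M^2$ in (4) is now $O(M^{-3})$. On a small fixed arc around $q$, equations (2) and (4) therefore give $D'=O(1/M)$. As $D(q)=0$, we get $Q=1+O(1/M)$ on this arc.

Off the arc, $\bar q/B_0$ is smooth. It equals $1$ at $z=-1$ and $\varkappa$ at $z=-\bar q^2$. Writing $-z=e^{i\xi_1}$ and $-q^2z=e^{i\xi_2}$ with $|\xi_1|,|\xi_2|\le\pi$, we obtain

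$$Q(z)=1-\check g(M\xi_1)-\varkappa\check g(M\xi_2)+O(1/M).$$

At each $z$, one of the two $\check g$ terms is $O(1/M)$. Now (3) gives $\|Q\|\le1+\eta$ for large $M$.

(b) Take $q=i$ and $Q=\varrho\,\big(1-M^{-1}\sum_kg_\alpha(k/M)(-z)^k\big)$. As before, some $\alpha=O(1/M)$ makes $Q$ divisible by $(1+z)^{11}$. Some $\varrho=\frac12+O(1/M)$ then gives $|\gamma|=1$. The bound on $\|Q\|$ follows from (2) and (3).

We have $c_k=i^k(U_k+U_{k-1})$, where $U_k=\sum_{l\le k}Q_l(-i)^l$ and $U_{-1}=0$. Summation by parts gives $U_k=\frac12+O(1/M)$ for all $k\ge0$. Hence $|c_0|=\frac12+O(1/M)$, and $|c_k|=1+O(1/M)$ for $k\geq1$. Beyond the first $O(M)$ indices, $|c_k|=1$ exactly. $\square$

### 3.3 Completing the kernel

For even $n$, a *profile* is a real odd function $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\int u\psi(u)\,du=\frac12$. For odd $n$, the only profile is $\psi=0$.

**Proposition 3.4 (Completion).** *Fix a head, $\eta>0$, a parity of $n$ and a profile. Put $E=n+2\sum_k(|c_k|^2-1)$. For all large $n$ of that parity, there is a kernel with $|h_t|=|c_{m-|t|}|$ such that, uniformly for $|\theta|\le\pi$,*

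$$H^*H=(E+Z(\theta))\,\mathrm{Id}+\psi(\theta/2\pi)\operatorname{diag}(-1,1)+o(1).\tag{5}$$

*Here $Z(\theta)=2\operatorname{Re}[e^{i(n-1)\theta}K(e^{-i\theta})]$ for a real polynomial $K$ of degree $O(n^{1/5})$ with*

$$K(0)=|c_0|^2,\qquad\|K\|\le(1+\eta)\|Q\|^2+o(1).$$

*There is also a kernel $\tilde h$ with $\sum|\tilde h_t|=\sum|h_t|+o(1)$ whose symbol satisfies (5) without the $\psi$ term.*

Proof. Write $d=m-|t|$ for the distance to the nearer end, and set

$$L=n^{1/5},\qquad T=n^{4/5},\qquad\epsilon=n^{-1/21}.$$

We construct $h=x^e+x^g+y\mathbf j$ in five steps.

*Step 1: the end piece.* Fix a smooth nonincreasing function $b$ with the following properties:

- $b=1$ on $(-\infty,2s_0]$ for some $s_0>0$, and $b(s)=0$ for large $s$;
- $\sqrt{1-b^2}$ is smooth;
- $\int_0^\infty|b'(s)+e^{-s}|\,ds\le\eta$.

To obtain one, approximate $(\arccos e^{-s})'$ in $L^1$ by a nonnegative element of $C_c^\infty(0,\infty)$ of integral $\pi/2$, and take the cosine of its primitive.

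Put $x^e_t=c_d\,b(d/L)$ and $A(z)=\sum_kc_kb(k/L)z^k$. Let $K=A\bar A$, where the bar conjugates coefficients. The transform

$$X^e(\theta)=e^{im\theta}A(e^{-i\theta})+e^{-im\theta}A(e^{i\theta})$$

is even and $O(L)$. It satisfies $|X^e|^2=V_0+Z$, where $V_0=|A(e^{i\theta})|^2+|A(e^{-i\theta})|^2$.

For large $n$,

$$A(z)=B(z)-\frac{\gamma P(qz)}{1-qz},\qquad P(z)=\sum_k\Big[b\Big(\frac{k-1}L\Big)-b\Big(\frac kL\Big)\Big]z^k.$$

By (2), $P(e^{i\xi})=O((1+L|\xi|)^{-p})$ for every $p$. Also $P(e^{i\xi})$ is within $\eta+o(1)$ of $1/(1-iL\xi)$, so $|1-P|\le1+\eta+o(1)$ on the circle. The decay of $P$ gives

$$(1-qz)A(z)=(1-\bar qz)Q(z)(1-P(qz))+O(1/L).$$

It also shows that $A-B$ is negligible outside any fixed arc around $\bar q$.

Let $z$ lie on the closed upper or lower half-circle, whichever contains $\bar q$. Up to a negligible error, $|A(\bar z)|$ is then $|Q(\bar z)||1-qz|/|1-\bar qz|$. Hence

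$$|K(z)|=|A(z)A(\bar z)|\le(1+\eta)\|Q\|^2+o(1).$$

The other half-circle follows by symmetry.

The zero of $Q$ at $-1$ gives

$$A(e^{\pm i\theta})=O(\epsilon^{11})=o(n^{-1/2})\qquad\text{for }\pi-|\theta|\le3\epsilon.\tag{6}$$

Multiply $V_0$ by an even cutoff at scale $\epsilon$, equal to $0$ for $\pi-|\theta|\le2\epsilon$ and to $1$ for $\pi-|\theta|\ge3\epsilon$. Call the result $V$. Then $V^{(p)}=O(L^{2+p})$ and

$$|X^e|^2=V+Z+o(1).\tag{7}$$

*Step 2: the shape of the frequency gap.* Fix a smooth nondecreasing $\nu:(0,\infty)\to(0,1]$ such that $\nu(s)=s^{5/4}$ near $0$, $\nu=1$ on $[1,\infty)$, and $\sqrt{1-\nu}$ is smooth. Put $\rho(d)=1-b(d/L)^2$, $d_0=s_0L$, and

$$\Omega(d)=\epsilon+\frac{2\pi}E\int_{d_0}^d\frac{ds}{\nu(s/T)}\qquad(d_0\le d\le T).$$

Since $T^{5/4}=n$, we have $\Omega'\asymp d^{-5/4}$ and $\Omega(T)=\epsilon+O(n^{-1/20})=(1+o(1))\epsilon$.

Define an even function $a\ge0$ by setting $a=1$ on $[0,\epsilon]$, $a=0$ beyond $\Omega(T)$, and

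$$a(\Omega(d))^2=1-\rho(d)\nu(d/T).$$

This function is smooth. The $p$-th derivative of $a\circ\Omega$ is $O(d^{-p})$, and each application of $(\Omega')^{-1}\partial_d$ costs a factor $O(d^{1/4})=O(L)$. Thus $a^{(p)}=O(L^p)$. A change of variables gives

$$\frac E{2\pi}\int_0^{\Omega(T)}(1-a^2)=T-L\int_0^\infty b^2.\tag{8}$$

*Step 3: filling the gap.* Fix $0<u_0<u_1<\frac12$ with $\operatorname{supp}\psi\subset[-u_0,u_0]$. Let $\Theta$ be the odd function with $\Theta''=-2\pi\psi$ and $\Theta'$ compactly supported. For odd $n$ it is zero. For even $n$ we have $\int\Theta'=\pi$, so $\Theta(u)=\pm\pi/2$ for $\pm u\ge u_0$.

Put $\Gamma=u_1n/\epsilon$ and $\vartheta(\xi)=\Theta(u_1\xi/\epsilon)$, and define

$$F=\sqrt{E(1+\vartheta''/\Gamma)}\;a\,e^{i\vartheta},\qquad v(t)=\frac{e^{it^2/(2\Gamma)}}{\sqrt{2\pi\Gamma}}F(t/\Gamma),\qquad x^g_t=e^{i\pi t}v(t).$$

Then $F^{(p)}=O(\sqrt n\,L^p)$. The support of $v$ lies in $|t|\le(u_1+o(1))n$, so it misses that of $x^e$. Since $a=1$ on the support of $\vartheta'$,

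$$|v(t)|^2=\frac E{2\pi\Gamma}\,a(t/\Gamma)^2-\frac E{n^2}\psi(t/n)=O(\epsilon).\tag{9}$$

Apply Lemma B.1(1) to the real and imaginary parts of $n^{-1/2}F(t/\Gamma)$, with phase $t^2/(2\Gamma)$ and $\ell=T$ on $[-m,m]$. Up to a negligible error, for $|\xi|\le\pi$,

$$X^g(\pi+\xi)=\int v(t)e^{-it\xi}dt=e^{i\pi/4-i\Gamma\xi^2/2}\,\big(e^{i\partial^2/(2\Gamma)}F\big)(\xi).$$

Here the second equality is the Fresnel integral. Expanding the Fourier multiplier to first order costs

$$O\Big(\Gamma^{-2}\int k^4|\check F(k)|\,dk\Big)=O(\Gamma^{-2}\sqrt n\,L^5)=o(n^{-1/2}).$$

Therefore

$$X^g(\pi+\xi)=e^{i\pi/4-i\Gamma\xi^2/2}\Big(F+\frac{iF''}{2\Gamma}\Big)(\xi)+o(n^{-1/2}).\tag{10}$$

We have $\operatorname{Im}(\bar FF'')=(|F|^2\vartheta')'$ and $F''/\Gamma=o(1)$. The squared modulus of (10) is thus $|F|^2-(|F|^2\vartheta')'/\Gamma+o(1)$, in which the two terms $E\vartheta''/\Gamma$ cancel. Using $X^g(\theta+2\pi)=(-1)^{n-1}X^g(\theta)$, we get

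$$|X^g(\theta)|^2=E\,a(\pi-|\theta|)^2+o(1)\qquad(|\theta|\le\pi).\tag{11}$$

By the choice of $\Theta$, $F(-\xi)=(-1)^{n-1}F(\xi)$ for $|\xi|\ge\epsilon u_0/u_1$. The two signs $(-1)^{n-1}$ cancel, so (10) also gives

$$X^g(-\theta)=X^g(\theta)+o(n^{-1/2})\qquad(|\theta|\le\pi-\epsilon).\tag{12}$$

*Step 4: the main chirp.* Fix a real even $f\in C_c^\infty(-\frac14,\frac14)$ of integral $2$. For a number $\varsigma$ to be chosen, put

$$R(t)=1-\frac E{2\pi\Gamma}\,a(t/\Gamma)^2+\frac\varsigma nf(t/n).$$

On $\mathcal I=\{t:d\ge d_0\}$, define the instantaneous frequency $\omega$ by

$$\omega'(t)=\frac{2\pi R(t)}{\nu(d/T)\,\big(E-V(\omega(t))\big)},\qquad\omega(-m+d_0)=-\pi+\epsilon.\tag{13}$$

For $t\le-m+T$, the solution is $-\pi+\Omega(d)$. So $\omega(0)=0$ holds exactly when

$$\frac1{2\pi}\int_{-\pi+\Omega(T)}^0(E-V)=\int_{-m+T}^0R.$$

By (8), the right side is $m-E\Omega(T)/2\pi-L\int_0^\infty b^2+\varsigma$. For the left side, Parseval's identity and (2), applied to $b(|s|)^2$, give

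$$\frac1{2\pi}\int_{-\pi}^0V=\sum_k|c_k|^2b(k/L)^2+o(1)=\frac{E-n}2+L\int_0^\infty b^2+\frac12+o(1).$$

Hence the left side is $m-E\Omega(T)/2\pi-L\int_0^\infty b^2+o(1)$, and equality holds for some $\varsigma=o(1)$. We fix this value.

Now $\omega$ is odd and increasing, and it maps $\mathcal I$ onto $[-\pi+\epsilon,\pi-\epsilon]$. By (13), $\omega(t)=2\pi t/n+o(1)$. Let $\phi$ be a primitive of $\omega$, which is even, and set

$$w=\sqrt{\rho(d)-|v|^2},\qquad y_t=w(t)e^{i\phi(t)},$$

with $y=0$ outside $\mathcal I$. Since $b(d/L)=1$ whenever $|c_d|\ne1$, we have $|h_t|=|c_d|$ exactly.

We check the hypotheses of Lemma B.1 with $\ell=\min(d,T)$ and $\beta=\omega'\asymp\ell^{-5/4}$.

- The function $w$ vanishes for $d\le2d_0$. Step 1 and (9) give $w^{(p)}=O(\ell^{-p})$, because $L/\Gamma\le1/T$.
- For $d\le T$, the bounds $\beta^{(p)}=O(\beta\ell^{-p})$ follow from the formula for $\Omega$.
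- For $d\ge T$, write (13) in the variables $t/T$ and $L\omega$. Its right side becomes $2\pi nR/(E-V)$, whose derivatives of every order are bounded. This gives the same bounds.
- We have $\beta\ell^2\asymp\ell^{3/4}$ and $\beta^{-3}\ell^{-4}\asymp\ell^{-1/4}$, with $\ell\ge s_0n^{1/5}$.

The lemma shows that $Y$ is negligible for $\pi-\epsilon<|\theta|\le\pi$, and that

$$|Y(\omega(t))|^2=\frac{\nu(d/T)\,w(t)^2}{R(t)}\,\big(E-V(\omega(t))\big)+o(1).$$

For $d\le T$, the main term is $E\nu\rho=E(1-a(\Omega(d))^2)$. For $d\ge T$, equation (9) gives $w^2/R=1+\psi(t/n)/n+o(1/n)$. In all cases,

$$|Y(\theta)|^2=E-V(\theta)-E\,a(\pi-|\theta|)^2+\psi(\theta/2\pi)+o(1).\tag{14}$$

*Step 5: assembling the symbol.* Put $X=X^e+X^g$. The product $X^e\overline{X^g}$ is $o(1)$, by (6) for $\pi-|\theta|\le3\epsilon$ and by (10) elsewhere. Adding (7), (11) and (14) gives the diagonal of (5).

The off-diagonal entry of (1) equals

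$$\overline{\big(X(\theta)-X(-\theta)\big)}\,Y(-\theta)+\overline{X(\theta)}\,\big(Y(\theta)-Y(-\theta)\big).$$

The first summand is $o(1)$ for $|\theta|\le\pi-\epsilon$ by (12), and it is negligible elsewhere.

For the second, $Y(\theta)-Y(-\theta)$ is the transform of $(w(t)-w(-t))e^{i\phi(t)}$, and

$$n\big(w(t)-w(-t)\big)=\frac{2(E/n)\,\psi(t/n)}{w(t)+w(-t)}.$$

Apply Lemma B.1 to this amplitude on $[-u_1n,u_1n]$. It shows that $Y(\theta)-Y(-\theta)$ is $O(n^{-1/2})$ everywhere and negligible for $\pi-|\theta|\le3\epsilon$. Outside that region $X=O(L)$, so the second summand is also $o(1)$. This proves (5).

For $\tilde h$, keep $x$ and $\phi$, and replace $w^2$ by the even function $w^2-En^{-2}\psi(t/n)$. Then $Y$ is even and the $\psi$ term disappears from (14). We have $|\tilde h_t|=|h_t|-\frac12En^{-2}\psi(t/n)+O(n^{-2})$, and the middle term sums to zero. $\square$

### 3.4 Comparison of the bounds

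**Proposition 3.5 (Optimal constants).** *With minima over unimodular $h\in\mathbb H^n$ and $n\to\infty$, the following hold.*

*(1) For odd $n$,*

$$\min\Delta=2+o(1),\qquad\min\|h\|_{\rm op}^2=n+2+o(1),\qquad\min\mathcal E=1+o(1).$$

*(2) For even $n$,*

$$\sqrt7-o(1)\le\min\Delta\le4+o(1),\qquad\min\mathcal E=\tfrac52+o(1).$$

*(3) A quaternion Barker sequence exists for every sufficiently large $n$.*

Proof. The lower bounds follow from Propositions 3.1 and 3.2. For the upper bounds, apply Proposition 3.4 to the head of Lemma 3.3(a). The kernel is unimodular, $E=n$, $K(0)=1$, and $\|K\|\le\kappa+o(1)$ with $\kappa=(1+\eta)^3$. In each estimate we let $n\to\infty$ before varying $\eta$ and $\psi$.

By (5) and Parseval's identity,

$$\Delta(h)\le2\kappa+\max|\psi|+o(1),\qquad\mathcal E(h)\le\kappa^2+\tfrac12\int\psi^2+o(1).$$

For odd $n$ we have $\psi=0$, and letting $\eta\to0$ proves (1).

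For even $n$, note that both $2\operatorname{sgn}u$ and $6u$ have first moment $\frac12$ on $(-\frac12,\frac12)$. Smoothing and renormalizing the first gives profiles with $\max|\psi|$ arbitrarily close to $2$. The second is an $L^2$ limit of profiles, and $\int(6u)^2=3$. This proves (2).

For (3), take Fourier coefficients in (5). Uniformly for $1\le l\le n-2$,

$$|r_l|\le|K_{n-1-l}|+|\check\psi(2\pi l)|+o(1).$$

Since $K(0)=1$, the coefficient $K_{n-1-l}$ has modulus at most $\sqrt{\kappa^2-1}+o(1)$. The second term is zero for odd $n$. For even $n$ it is at most $3/(\pi l)+\|\psi-6u\|_{L^2}$. As $3/\pi<1$, suitable fixed $\eta$ and $\psi$ make the total less than $1$ for all large $n$. Finally, $|r_{n-1}|=1$. $\square$

## 4 Application: Limits of Lipschitz bounds obtained from singular values

Clipping at level $\sigma_0$ leaves a kernel unchanged for all input lengths exactly when $\|h\|_{\rm op}\le\sigma_0$. Our results determine how large such a kernel can be.

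**Corollary 4.1.** *Let $n\to\infty$ through odd values.*

*(1) Among kernels with coefficients of equal magnitude and $\|h\|_{\rm op}\le\sigma_0$, the largest such magnitude is $\sigma_0/\sqrt{n+2+o(1)}$.*

*(2) There are unimodular kernels for which every left eigenvalue $\lambda$ of every $C_N$ satisfies $\big||\lambda|^2-n\big|\le2+o(1)$.*

*(3) There are unimodular $n\times n$ kernels whose 2D circular convolutions have all singular values within $2+o(1)$ of $n$.*

Proof. Part (1) is Proposition 3.5(1) after scaling. For (2), the equation $C_Nv=\lambda v$ places $|\lambda|$ between the extreme singular values. For (3), the kernel $(h_sh_t)$ has symbol $H(\theta_1)H(\theta_2)$, whose singular values lie in $[n-\Delta(h),n+\Delta(h)]$. $\square$

By [1], the unnormalized right QFT consists of left eigenvalues. Part (2) therefore gives a QFT that is flat for all axes at once.

We now drop the restriction on magnitudes. The Lipschitz constant of the convolution for the norm $\max_t|v_t|$ is $\|h\|_1=\sum|h_t|$. The best bound on it that follows from $\|h\|_{\rm op}\le\sigma_0$ is $S_n\sigma_0$, where

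$$S_n=\max_{0\ne h\in\mathbb H^n}\frac{\|h\|_1}{\|h\|_{\rm op}}.$$

This is the quaternionic version of the Sidon constant of $n$ consecutive integers. Over $\mathbb C$, the upper bound $\sqrt{n-1}$ is classical [15, 16], and [5] gives the lower bound $\sqrt n-O(n^{7/18+\varepsilon})$. Over $\mathbb H$ we close the gap to $o(n^{-1/2})$.

**Proposition 4.2.** *We have $S_n^2\le n-1$, and $S_n^2=n-1-o(1)$ as $n\to\infty$ through all integers.*

Proof. Treat $|h_{-m}|+|h_m|$ as a single summand. The Cauchy–Schwarz inequality and Proposition 3.1 give

$$\|h\|_1^2\le(n-1)\Big(\sum|h_t|^2+2|h_{-m}||h_m|\Big)\le(n-1)\|h\|_{\rm op}^2.$$

Conversely, take the kernel $\tilde h$ of Proposition 3.4 for the head of Lemma 3.3(b). It satisfies $\|\tilde h\|_{\rm op}^2\le E+\frac12+O(\eta)+o(1)$ and

$$2\|\tilde h\|_1-E=n-2\sum_{k\ge0}(|c_k|-1)^2+o(1)\ge n-\tfrac12-O(\eta)-o(1),$$

with absolute constants in $O(\eta)$. Since $x^2/y\ge2x-y$ for $y>0$,

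$$S_n^2\ge2\|\tilde h\|_1-\|\tilde h\|_{\rm op}^2\ge n-1-O(\eta)-o(1).$$

Let $n\to\infty$ and then $\eta\to0$. $\square$

## 5 Conclusion

For long unimodular quaternion kernels of odd length, the only obstacle to a flat spectrum, up to $o(1)$, is the product of the two end coefficients. Even lengths face a second obstacle, which asymptotically costs exactly $3/2$ in sidelobe energy.

Our constructions are asymptotic, and we give no explicit threshold for $n$. We have not determined the constant in $\min\Delta$ for even $n$ or the optimal bound in two dimensions. Nor have we proved that complex kernels cannot do equally well.

It also remains open whether $\Delta=2$ is attained for every odd $n$. With $c=(-1+\sqrt3\,\mathbf j)/2$, direct computation shows that it is attained by $(1,i,1)$, $(1,i,c,i,1)$ and $(1,i,c,\mathbf k,c,i,1)$.

## Appendix

### A Notation conventions

A quantity is *negligible* if it is $O(n^{-p})$ for every $p$. Estimates are uniform in the time and frequency variables. Unless stated otherwise, implied constants may depend on $\eta$, the head, the profile, fixed cutoffs and the order of a derivative, but not on $n$. In Lemma 3.3 they are also independent of $M$, $\alpha$ and $\zeta$.

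### B Preliminaries on stationary phase

We use the following case of [17, Theorem 7.7.5]. Let $g$ and $\Psi$ be real and range over bounded subsets of $C^\infty[-\frac14,\frac14]$. Suppose that $g$ is supported in $[-\frac1{10},\frac1{10}]$, that $\Psi(0)=\Psi'(0)=0$ and $\Psi''(0)=1$, and that $\Psi''$ has a uniform positive lower bound. Then, uniformly for $\lambda\ge1$,

$$\int g\,e^{i\lambda\Psi}=e^{i\pi/4}\sqrt{2\pi/\lambda}\,\big(g(0)+ig_1/\lambda+O(\lambda^{-2})\big),\tag{15}$$

where $g_1$ is real and bounded.

**Lemma B.1.** *Let $\mathcal I\subset[-m,m]$ be a closed interval and let $\ell:\mathcal I\to[1,n]$ be $1$-Lipschitz. Let $w,\phi$ be real and smooth on $\mathcal I$, with $|\phi'|<\pi$ and $\beta=\phi''>0$. Suppose that, for a fixed $\delta>0$ and every $p\ge0$,*

$$w^{(p)}=O(\ell^{-p}),\qquad\beta^{(p)}=O(\beta\ell^{-p}),\qquad\beta\ell^2\ge n^\delta.$$

*Suppose also that each $s\in\operatorname{supp}w$ is at distance at least $\ell(s)/2$ from the ends of $\mathcal I$. Put $J(\theta)=\int w(s)e^{i\phi(s)-is\theta}ds$. Then, for $|\theta|\le\pi$ and up to negligible errors:*

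*(1) $\sum_{t\in\Lambda\cap\mathcal I}w(t)e^{i\phi(t)-it\theta}=J(\theta)$;*

*(2) $J(\theta)=0$ if $\theta\notin\phi'(\mathcal I)$;*

*(3) $|J(\phi'(t))|^2=2\pi w(t)^2/\beta(t)+O(\beta(t)^{-3}\ell(t)^{-4})$ for $t\in\mathcal I$.*

Proof. Within distance $\ell(s)/2$ of any $s$, both $\ell$ and $\beta$ change by bounded factors.

Suppose that $|\phi'-\theta|\ge c\beta\ell$, for a fixed $c>0$, on the support of an amplitude obeying the same derivative bounds as $w$. There $k=1/(\phi'-\theta)$ satisfies $k^{(p)}=O(|k|\ell^{-p})$. Integrating by parts $p$ times bounds the integral by $O(n\sup(|k|/\ell)^p)$. Here $|k|/\ell=O(n^{-\delta})$, and also $|k|/\ell=O(1/|\theta|)$ for $|\theta|\ge2\pi$. So the integral is $(1+|\theta|)^{-2}$ times a negligible quantity.

By the support hypothesis, this applies to $w$ for every real $\theta\notin\phi'(\mathcal I)$. That proves (2), and (1) follows by Poisson summation.

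For (3), let $\theta=\phi'(t)$. Split $w$ with a smooth cutoff equal to $1$ for $|s-t|\le\ell(t)/20$ and supported in $|s-t|\le\ell(t)/10$. On the outer piece $\ell(s)\le21|s-t|$, so $|\phi'(s)-\theta|\ge c\beta(s)\ell(s)$ and its contribution is negligible.

If the inner piece is zero, then $w(t)=0$ and we are done. Otherwise $\mathcal I$ contains the interval $|s-t|\le\ell(t)/4$. Substitute $s=t+\ell(t)u$ and apply (15) with $\lambda=\beta(t)\ell(t)^2$. Because $g_1$ is real, the squared modulus has no term of relative order $1/\lambda$. The remaining error is $O(\beta^{-1}\lambda^{-2})=O(\beta^{-3}\ell^{-4})$. $\square$
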